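\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\bad}{\mathcal{D}}
\newcommand{\spar}{\rho_T}
\newcommand{\eps}{\epsilon}
\newcommand{\se}{s_{\epsilon}}
\newcommand{\TI}{T_{\mathsf{I}}}
\newcommand{\TII}{T_{\mathsf{II}}}
\newcommand{\Tc}{T_{\mathsf{c}}}
\newcommand{\Ts}{T_{\mathsf{s}}}
\newcommand{\Topt}{T^{\star}}
\newcommand{\Tad}{T^{\star}_{\mathsf{ad}}}
\newcommand{\TJ}{T_{\mathsf{JCM}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{The Optimal Number of Tests in Sparsity-Constrained Community-Based Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many pooled tests are needed to find the $k_f$ infected families among $F$ families of size $M$, when an infected family has $k_m$ infected members and a test holds at most $\spar$ of the $n=FM$ members. Jain, Cardone and Mohajer showed that $O(\max\{n/(\spar k_m),k_f\}\log n)$ non-adaptive tests give error probability $n^{-\lambda}$. We present a better scheme and matching lower bounds. They determine the optimal number of tests up to a constant factor for all $k_m$, $\spar$ and $2\le k_f\le F/2$, provided that $\log M=O(k_f+\log F)$. The optimum can be smaller than the earlier bound by a factor of order $\log n$. We also find the leading constant when the sparsity constraint is binding. If $k_m/M$ is bounded away from $1$, $k_m\gg\log n$, $k_f\ll F$ and $\spar\ll n/(k_fk_m)$, then the optimum is asymptotic to $F\log(k_fn^{\lambda})/(\spar\log\frac{M}{M-k_m})$, and adaptive schemes cannot do better.
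\end{abstract}

\section{Introduction}
Group testing (GT) goes back to Dorfman~\cite{dorfman}. It locates a few defective items in a large collection by testing pools, where a pool is positive exactly when it contains a defective item. A scheme is \emph{non-adaptive} if all its pools are fixed in advance, and \emph{adaptive} if a pool may depend on earlier outcomes. For a uniformly random defective set and pools of any size, the optimal number of tests is well understood~\cite{survey,coja,bay}.

Infections, however, tend to cluster. In the \emph{community} model of Nikolopoulos \emph{et al.}~\cite{niko}, a population of size $n=FM$ is divided into $F$ families of size $M$, and the infected individuals lie in $k_f$ families, $k_m$ in each. Laboratories also limit the size of a pool, which leads to the \emph{sparsity constraint} of at most $\spar$ samples per test~\cite{gandikota,gebhard,tan}. Jain, Cardone and Mohajer~\cite{jcm} combined the two features. Their main theorem is an upper bound on the number of non-adaptive tests that identify the infected families with error probability $n^{-\lambda}$. To our knowledge, that bound has been neither improved nor matched by a lower bound.

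In this work, we show that the problem is governed by two costs. The \emph{coverage} cost $\Tc$ pays for sampling enough members of each family that no infected family goes unseen. The \emph{separation} cost $\Ts$ pays for telling infected families apart from the healthy ones that share their tests. Both are explicit (see~\eqref{eq:costs}). Our scheme uses $\Tc+O(\sqrt{\Tc\Ts}+\Ts)$ tests (Theorem~\ref{thm:ach}), and we prove lower bounds that hold for every design and decoder (Theorem~\ref{thm:conv}). It follows that $\Tc+\Ts$ is the optimal order whenever $\log M=O(k_f+\log F)$ (Corollary~\ref{cor:order}). This improves on~\cite{jcm} by a factor that can be of order $\log n$. It also follows that $\Tc$ is the exact asymptotic optimum when $\Ts=o(\Tc)$ and $k_f=o(F)$, even among adaptive schemes (Corollary~\ref{cor:exact}). This covers the setting emphasized in~\cite{jcm}, with $k_m/M\in(0,1)$ fixed and $M\gg\log n$, for every $\spar=o(F/k_f)$. We do not determine the leading constant when $\Ts$ is not negligible.

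\begin{table}
\caption{Main symbols.}
\label{tab:symbols}
\centering
\begin{tabular}{|c||l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline\hline
$F,\ M,\ n$ & Family count, family size, and $n=FM$\\
$\bad,\ k_f$ & The infected families and their number\\
$\mathcal{B}_f,\ k_m$ & The infected members of $f\in\bad$ and their number\\
$\spar$ & Largest allowed pool\\
$\eps,\ L$ & Target error probability, and $L=\log(F/\eps)$\\
$q$ & Infected fraction $k_m/M$ of an infected family\\
$p$ & Mean number of infected members in a full pool\\
$\beta(s)$ & Chance that $s$ members of $f\in\bad$ are all healthy\\
$\se$ & Least $s$ with $\beta(s)\le\eps/k_f$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation.} We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown, and $h$ is the binary entropy function. Limits are taken as $n\to\infty$ with $\lambda>0$ fixed, and $a\sim b$ means $a/b\to1$. We set $\phi(x)=x\log(1+1/x)$ and $\phi(0)=0$. On $[0,\infty)$, the function $\phi$ is increasing, concave and at most $1$.

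\section{System Model}\label{sec:model}
We use the model of~\cite{jcm}. There are $F$ disjoint families of $M$ members. The set $\bad$ of infected families is a uniformly random $k_f$-subset of $[F]$. For each $f\in\bad$ independently, the set $\mathcal{B}_f$ of infected members is a uniformly random $k_m$-subset of family $f$. Everyone else is healthy. We call $(\bad,(\mathcal{B}_f)_{f\in\bad})$ the \emph{infection pattern}. As in~\cite{jcm}, we assume $2\le k_f\le F/2$, while $k_m\in[M]$ and $\spar\in[n]$ are arbitrary.

A test pools at most $\spar$ members and is positive if and only if one of them is infected. A scheme, possibly randomized, performs at most $T$ tests and outputs a set $\widehat{\bad}$. Its error probability is $\mathsf{P}_e=\PP[\widehat{\bad}\ne\bad]$. For $\eps\in(0,1)$, let $\Topt$ be the least $T$ for which a non-adaptive scheme has $\mathsf{P}_e\le\eps$. Let $\Tad\le\Topt$ be the same quantity for adaptive schemes. The requirement in~\cite{jcm} is $\eps=n^{-\lambda}$. Table~\ref{tab:symbols} collects the symbols.

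\section{Preliminaries and Related Results}
We first define the two costs, and then recall the bounds against which we measure our results.

\subsection{The Coverage and Separation Costs}
Let
\begin{equation}
q=\frac{k_m}{M},\qquad p=\frac{\spar k_fk_m}{n},\qquad L=\log\frac{F}{\eps}>1 .
\end{equation}
A fixed set of $s$ members of an infected family is entirely healthy with probability
\begin{equation}
\beta(s)=\binom{M-k_m}{s}\Big/\binom{M}{s},\qquad 0\le s\le M .
\end{equation}
Let $\se=\min\{s:\beta(s)\le\eps/k_f\}$, so that $1\le\se\le M-k_m+1$. We define
\begin{equation}\label{eq:costs}
\Tc=\frac{F\se}{\spar},\qquad \Ts=\min\left\{F,\ \frac{k_fL}{\phi(p)}\right\}.
\end{equation}

For $s\le M-k_m$, the ratio $\beta(s+1)/\beta(s)=1-k_m/(M-s)$ is at most $1-q$ and decreases in $s$. Therefore
\begin{align}
\beta(s+v)&\le(1-q)^v\beta(s), && s+v\le M,\label{eq:decay}\\
\beta(a)&\ge\beta(b)^{a/b}, && a\le b\le M-k_m,\label{eq:logconc}
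\end{align}
for integers $s,v,a\ge0$ and $b\ge1$. In particular, \eqref{eq:decay} gives
\begin{equation}\label{eq:qs}
q\se\le\log(k_f/\eps)+1\le2L .
\end{equation}

\subsection{Classical GT With and Without a Sparsity Constraint}
Classical GT, with $k$ defectives among $N$ items, is the case $M=1$. Without a sparsity constraint, the non-adaptive optimum is $\Theta(\min\{N,k\log N\})$, and its constant is known~\cite{coja,bay}. For $k=\Theta(N^{\theta})$ and $\spar=\Theta((N/k)^{\theta'})$ with fixed $\theta,\theta'\in[0,1)$, it is $\Theta(N/\spar)$~\cite{gandikota}. The constant was found for bounded $\spar$ in~\cite{gebhard}, and its range was narrowed for growing $\spar$ in~\cite{tan}.

These results can be applied to a community in two ways. One can ignore the families and treat members as items. If $\spar\ge M$, one can instead treat whole families as items, following~\cite{niko}.

\subsection{Community-Based GT With a Sparsity Constraint}
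Each test of~\cite{jcm} selects $\rho$ random families and pools $r$ freshly sampled representatives of each. The parameters are
\begin{equation}\label{eq:rho}
\begin{aligned}
&\rho\le\widehat\rho=\min\{\spar,\lfloor F/(2k_f)\rfloor\},\\
&r=\min\{M,\lfloor\spar/\rho\rfloor\},\qquad \alpha=1-\beta(r).
\end{aligned}
\end{equation}
By~\cite[Theorem~1]{jcm}, a threshold decoder then attains $\mathsf{P}_e\le n^{-\lambda}$ with
\begin{equation}\label{eq:jcm}
\TJ=\min_{\rho\in[\widehat\rho]}\frac{64\e^4(1+\lambda)F\log n}{\rho\alpha}
\end{equation}
tests. From~\cite[Corollary~1]{jcm} and $\rho\alpha\le\min\{q\spar,F/(2k_f)\}$,
\begin{equation}\label{eq:jcmorder}
\TJ=\Theta\left(\max\left\{\frac{n}{\spar k_m},\,k_f\right\}\log n\right).
\end{equation}

\section{The Proposed GT Scheme}\label{sec:scheme}
We keep the two stages of~\cite{niko,jcm}. The first finds $\bad$ with $\TI$ non-adaptive tests, and the second finds the infected members with $\TII$ further tests. Our changes concern the first stage.

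\subsection{First Stage: Identifying Infected Families}
The use of representatives is due to~\cite{niko}, and the decoder below is that of~\cite{jcm}. Stacking independent random partitions is the design of~\cite{broder}, analyzed for classical GT in~\cite{tan}. The new part is Rule~C, together with its analysis.

\noindent\textbf{The layered design:} There are $\Delta$ layers. In layer $\ell$, each family $f$ has a set $\mathcal{R}_{f,\ell}$ of at most $r$ representatives. The families are put in a uniformly random order, independently of everything else, and cut into $\lceil F/\rho\rceil$ consecutive groups of size at most $\rho$. Each group gives one test, which pools the representatives of its families. We always take $\rho r\le\spar$, so the sparsity constraint holds, and
\begin{equation}\label{eq:count}
\TI=\Delta\lceil F/\rho\rceil .
\end{equation}
In a given layer, two given families share a group with probability at most $(\rho-1)/(F-1)\le\rho/F$.\hfill$\square$

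\noindent\textbf{Choice of the representatives:} We use one of three rules.

\emph{Rule A (one family per test).} Take $\rho=1$ and $r=\spar$. Split the first $\se$ members of each family into $\Delta=\lceil\se/\spar\rceil$ sets of size at most $r$.

\emph{Rule B (fresh samples).} As in~\cite{jcm}, the sets $\mathcal{R}_{f,\ell}$ are independent uniformly random $r$-subsets of the families.

\emph{Rule C (shuffled panels).} The \emph{panel} of a family is the set of its first $s$ members. In each of $m$ independent rounds, every panel is put in a uniformly random order and cut into $\lceil s/r\rceil$ consecutive \emph{bundles} of size at most $r$. Each bundle represents its family in one layer, so $\Delta=m\lceil s/r\rceil$.\hfill$\square$

\noindent\textbf{The $d$-threshold decoder:} The score $S_f$ is the number of layers in which the test of family $f$ is positive. The output is $\widehat{\bad}=\{f:S_f\ge d\}$.\hfill$\square$

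Rule~C is meant for small $p$. In that case healthy families score only $O(L/\log(1/p))$, so the threshold can be set at this level. We then make the panel just large enough to contain that many infected members, which takes few members beyond $\se$. If the whole family has too few, we use several rounds. Bundles are small enough that infected members rarely share one, and large enough that a test rarely involves an infected family.

\begin{theorem}\label{thm:ach}
Let $\eps\in(0,1)$. For each of the following bounds, there is a layered design and a threshold $d$ that satisfy the bound and have $\mathsf{P}_e\le\eps$.

\noindent(i) With $C=11000$,
\begin{equation}\label{eq:ach}
\TI\le\Tc+73\sqrt{\Tc\Ts}+C\,\Ts .
\end{equation}
(ii) For any $\rho\in[\widehat\rho]$, with $\alpha$ as in~\eqref{eq:rho},
\begin{equation}\label{eq:ach2}
\TI\le\frac{32\,FL}{\rho\alpha}.
\end{equation}
\end{theorem}
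\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\begin{rem}
The main result is~\eqref{eq:ach}, in which $\Tc$ has coefficient one. We have not optimized the other two coefficients. Part~(ii) is a step in its proof. Since $L\le(1+\lambda)\log n$ for $\eps=n^{-\lambda}$, part~(ii) also lowers~\eqref{eq:jcm} by a factor of at least $2\e^4>100$ for all parameter values.
\end{rem}

\subsection{Second Stage: Identifying the Infected Members}
If $|\widehat{\bad}|\neq k_f$, we declare an error. Otherwise we test each member of each family in $\widehat{\bad}$ alone, so $\TII=k_fM$. This stage succeeds whenever the first one does.

\section{Analysis and Comparison}\label{sec:comparison}
The next theorem shows that neither cost in~\eqref{eq:costs} can be avoided. It places no restriction on the design or the decoder.

\begin{theorem}\label{thm:conv}
Let $\eps\le1/100$.

\noindent(i) For every $\gamma\in(0,1)$,
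\begin{equation}\label{eq:conv1}
\Tad\ge\left(1-4\eps^{1-\gamma}\right)\frac{F-k_f}{\spar}\big(\lfloor\gamma(\se-1)\rfloor+1\big).
\end{equation}
In particular, $\Tad\ge0.15\,\Tc$.

\noindent(ii) With $w=\min\{k_f,\log(1/\eps)\}$,
\begin{equation}\label{eq:conv2}
\Topt\ge\frac1{221}\min\left\{F,\ \frac{k_f\left(\log(F/k_f)+w\right)}{\phi(p)}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

Together, the two theorems give the optimal order and, when coverage is the dominant cost, the optimal constant.

\begin{corollary}\label{cor:order}
If $\eps=n^{-\lambda}$ and $\log M=O(k_f+\log F)$, then
\begin{equation}\label{eq:order}
\Topt=\Theta\left(\frac{F\se}{\spar}+\min\left\{F,\frac{n\log n}{\spar k_m\log(1+1/p)}\right\}\right).
\end{equation}
If $q$ is bounded away from $1$, the first term in~\eqref{eq:order} has order $\frac{n}{\spar}\min\{1,\frac{\log n}{k_m}\}$.
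\end{corollary}

\begin{corollary}\label{cor:exact}
If $\eps\to0$, $k_f=o(F)$ and $\Ts=o(\Tc)$, then $\Topt\sim\Tad\sim\Tc$. In particular, let $\eps=n^{-\lambda}$, $k_f=o(F)$ and $p\to0$.

\noindent(a) If $q$ is bounded away from $1$ and $k_m=\omega(\log n)$, then
\begin{equation}\label{eq:exacta}
\Topt\sim\Tad\sim\frac{F}{\spar}\cdot\frac{\log k_f+\lambda\log n}{\log\frac{1}{1-q}} .
\end{equation}
(b) If $q\to0$ and $k_m\log(1/p)=\omega(\log n)$, then
\begin{equation}\label{eq:exactb}
\Topt\sim\Tad\sim\frac{n}{\spar}\left(1-\left(k_fn^{\lambda}\right)^{-1/k_m}\right).
\end{equation}
\end{corollary}
\begin{proof}
Both corollaries are proved in Appendix~\ref{app:cor}.
\end{proof}

\begin{rem}
Corollary~\ref{cor:order} needs some upper bound on $M$. If $k_m=M$ and $\spar\ge F$, a $k_f$-disjunct matrix applied to one member per family has zero error with $O(k_f^2\log F)$ tests~\cite{du}. On the other hand, $\Ts=F$ once $M$ is large enough.
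\end{rem}

In the comparisons below, $\eps=n^{-\lambda}$.

\noindent\textbf{$\bullet$ Gain in order.} Let $M=F$ and $k_f=\lfloor\sqrt F\rfloor$. First take heavily infected families, with $k_m=M-\lfloor\sqrt M\rfloor$ and $\spar=\lfloor F^{1/4}\rfloor$. Then $\se=O(1)$ by~\eqref{eq:decay} and $\log(1/p)=\Theta(\log n)$, so
\begin{equation*}
\Topt=\Theta(F/\spar),\qquad \TJ=\Theta(\Topt\log n).
\end{equation*}
Next take lightly infected families, with $k_m=\lceil\sqrt{\log n}\rceil$, and choose $\spar$ so that $\log(1/p)=\Theta(\sqrt{\log n})$. Then
\begin{equation*}
\Topt=\Theta(n/\spar),\qquad \TJ=\Theta\big(\Topt\sqrt{\log n}\big).
\end{equation*}
Classical non-adaptive schemes do not give these gains, as one sees by applying the entropy bound~\eqref{eq:entropy} to the corresponding classical problem. In the first example, ignoring the families costs $\Omega(n/\spar)$ tests, and a whole family does not fit in a test. In the second, both approaches cost $\Omega(\Topt\sqrt{\log n})$ tests.

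\noindent\textbf{$\bullet$ Gain in the constant.} Let $q\in(0,1)$ be fixed, $M=\omega(\log n)$ and $\spar=o(F/k_f)$. Then $\TJ=64\e^4(1+\lambda)F\log n/(q\spar)$, whereas the optimum is~\eqref{eq:exacta}. Hence~\eqref{eq:jcm} has the right order here, but it exceeds the optimum by a factor of more than $3400$ in the limit.

\noindent\textbf{$\bullet$ Both stages.} Let $q\in(0,1)$ be fixed and $M=\omega(\log n)$. Our two stages use $O(\Tc+k_fM)$ tests. An adaptive scheme that finds all infected members also finds $\bad$, so it needs $0.15\,\Tc$ tests. It also needs $\log_2\big((1-\eps)\binom{M}{k_m}^{k_f}\big)=\Omega(k_fM)$ tests by counting, as in~\cite{niko}. Thus two stages are order-optimal among all adaptive schemes, for every $\spar$. If also $\spar k_fM=o(F\log n)$, then $\TII=o(\Tc)$, and~\eqref{eq:exacta} is the optimal total.

\noindent\textbf{$\bullet$ The value of adaptivity.} For all parameters,
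\begin{equation*}
\Tad=\Theta\big(\Tc+k_f\log(F/k_f)\big).
\end{equation*}
The lower bound follows from Theorem~\ref{thm:conv}(i) and $2^{\Tad}\ge(1-\eps)\binom{F}{k_f}$. If $\se>\spar$, Rule~A uses at most $2\Tc$ tests. Otherwise, treat $\se$ fixed members of each family as one item and split as in~\cite{tanscarlett}. Form groups of at most $g=\min\{\lfloor\spar/\se\rfloor,\lfloor F/k_f\rfloor\}$ items, and while a group tests positive, find one positive item in it by binary search and remove it. This takes at most $\lceil F/g\rceil+k_f(\lceil\log_2g\rceil+1)$ tests and errs with probability at most $k_f\beta(\se)\le\eps$.

\section{Proof of Theorem~\ref{thm:ach}}\label{sec:proof1}
The analysis of Rule~C rests on two propositions. The first bounds the extra cost of meeting infected members $J$ times instead of once.

\begin{prop}\label{prop:panel}
Let $J\ge1$ be an integer, $j=\min\{J,k_m\}$ and $m=\lceil J/j\rceil$. There is an integer $s$ with $j/q\le s\le M$ and
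\begin{equation}\label{eq:panel}
ms\le\se+9\sqrt{\se J/q}+34J/q,
\end{equation}
such that the first $s$ members of an infected family include fewer than $j$ infected members with probability at most $\eps/(2k_f)$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:panel}.
\end{proof}

The second shows that these members spread over many bundles.

\begin{prop}\label{prop:spread}
Use Rule~C with $r=\lceil\eta/q\rceil$, where $0<\eta\le1/8$. Fix an infection pattern in which the panel of $f$ has at least $j$ infected members, where $1\le j\le qs$. Then $\PP[S_f<mj/2]\le(8\eta)^{mj/2}$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:spread}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}(ii)}
Use Rule~B with $r$ as in~\eqref{eq:rho}, $\Delta=\lceil24L/\alpha\rceil$ and $d=0.72\,\alpha\Delta$. Given the infection pattern, the layers are independent and identically distributed, so each $S_f$ is binomial. For $f\in\bad$, its mean is at least $\alpha\Delta$. For $f\notin\bad$, a union bound over $\bad$ shows that its mean is at most $\Delta k_f(\rho/F)\alpha\le\alpha\Delta/2$.

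We apply the Chernoff bound $\exp(-\mu+d-d\log(d/\mu))$, with $\mu=\alpha\Delta$ for the lower tail and $\mu=\alpha\Delta/2$ for the upper tail. Both $0.28+0.72\log0.72$ and $-0.22+0.72\log1.44$ exceed $1/24$. Hence each family is misclassified with probability at most $\e^{-\alpha\Delta/24}\le\eps/F$, and $\mathsf{P}_e\le\eps$. Since $L>1$ and $\rho\le F/4$, \eqref{eq:count} gives $\TI\le\frac{25L}{\alpha}\cdot\frac{5F}{4\rho}$, which proves~\eqref{eq:ach2}.

\subsection{Proof of Theorem~\ref{thm:ach}(i)}
Let $\Lambda=\log(1+1/p)$ and $p_0=2^{-60}$. We distinguish three regimes.

\noindent\textbf{Regime I: $\Ts=F$.} Use Rule~A with $d=1$. Healthy families score zero, so $\mathsf{P}_e\le k_f\beta(\se)\le\eps$. Moreover, $\TI=F\lceil\se/\spar\rceil\le\Tc+\Ts$.

\noindent\textbf{Regime II: $\Ts<F$ and $p\ge p_0$.} Use part~(ii) with $\rho=\widehat\rho\ge\min\{\spar,F/(4k_f)\}$. By~\eqref{eq:decay}, $\alpha\ge1-\e^{-qr}\ge\frac12\min\{1,qr\}$. Either $r=M$, in which case $qr\ge1$, or $r\ge\spar/(2\rho)$. Since $q\spar=pF/k_f$,
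\begin{equation*}
\rho\alpha\ge\frac12\min\left\{\rho,\frac{q\spar}{2}\right\}\ge\frac{F}{8k_f}\min\{1,p\}.
\end{equation*}
Using $k_fL=\phi(p)\Ts$, $\phi(p)=p\Lambda\le1$ and $\Lambda\le42$, we get
\begin{equation*}
\TI\le\frac{256\,\phi(p)}{\min\{1,p\}}\,\Ts\le256\cdot42\,\Ts\le C\,\Ts .
\end{equation*}

\noindent\textbf{Regime III: $\Ts<F$ and $p<p_0$.} Let $\eta=p^{1/4}$ and $\kappa=L/\Lambda$. The choice of $p_0$ ensures that
\begin{equation}\label{eq:eta}
\eta\le2^{-15},\qquad\Lambda\ge1,\qquad176\,\e\,\eta\Lambda\le1 .
\end{equation}
Here $\Ts=F\kappa/(q\spar)<F$, so $L<q\spar\Lambda$. We claim that
\begin{equation}\label{eq:kappa}
q\spar>1\qquad\text{and}\qquad\kappa\ge1 .
\end{equation}
Indeed, with $x=q\spar$ we have $q\spar\Lambda=x\log(1+F/(k_fx))$, which increases in $x$. If $x\le1$, this is at most $\log(1+F/k_f)\le L$, a contradiction. So $x>1$, and then $\Lambda\le\log(1+F/k_f)\le L$.

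We use Rule~C with
\begin{equation}\label{eq:params}
J=\lceil64\kappa\rceil,\quad r=\left\lceil\frac{\eta}{q}\right\rceil,\quad\rho=\left\lfloor\frac{\spar}{r}\right\rfloor,\quad d=\frac J2,
\end{equation}
and with $j,m,s$ from Proposition~\ref{prop:panel}. Since $s\ge1/q$ and $\spar>1/q$, we have $r-1<\eta/q\le\eta\min\{s,\spar\}$. Together with $r\ge\eta/q$, this gives
\begin{equation}\label{eq:round}
\left\lceil\frac sr\right\rceil\le(1+\eta)\frac sr,\quad \rho r\ge(1-\eta)\spar,\quad\frac{k_f\rho}{F}\le\frac p\eta=\eta^3 .
\end{equation}
In particular, $1\le\rho\le\eta F$. The number of tests satisfies
\begin{align*}
\TI&\stackrel{\rm(a)}{\le}\frac{(1+\eta)^2}{1-\eta}\cdot\frac{Fms}{\spar}\le(1+4\eta)\frac{Fms}{\spar}\\
&\stackrel{\rm(b)}{\le}(1+4\eta)\left(\Tc+9\sqrt{65\,\Tc\Ts}+2210\,\Ts\right)\\
&\stackrel{\rm(c)}{\le}\Tc+73\sqrt{\Tc\Ts}+2212\,\Ts .
\end{align*}
Here (a) uses~\eqref{eq:count} and~\eqref{eq:round}; (b) uses~\eqref{eq:panel} and $J\le65\kappa$, which holds by~\eqref{eq:kappa}; and (c) uses~\eqref{eq:eta} and $\Tc/\Ts=q\se/\kappa\le2\Lambda$, which holds by~\eqref{eq:qs}.

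It remains to bound the error probability. By~\eqref{eq:qs}, $q\se\le J\Lambda$, so~\eqref{eq:panel} gives $qms\le44J\Lambda$. Hence
\begin{equation}\label{eq:Delta}
\Delta\le2ms/r\le88J\Lambda/\eta .
\end{equation}
Fix the infection pattern and a family $f\notin\bad$. Its test in a layer can be positive only if its group contains a family of $\bad$. These events are independent across layers, and each has probability at most $\eta^3$ by~\eqref{eq:round}. With $t=\lceil J/2\rceil$, \eqref{eq:Delta} and~\eqref{eq:eta} give
\begin{equation}\label{eq:fp}
\PP[S_f\ge d]\le\left(\frac{\e\Delta\eta^3}{t}\right)^{t}\le\left(176\,\e\Lambda\eta^2\right)^t\le\eta^{J/4}.
\end{equation}
Now let $f\in\bad$ have at least $j$ infected members in its panel. Since $mj\ge J$ and $\eta\le1/64$, Proposition~\ref{prop:spread} gives
\begin{equation}\label{eq:fn}
\PP[S_f<d]\le(8\eta)^{J/2}\le\eta^{J/4}.
\end{equation}
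Because $\Lambda\le2\log(1/p)$ and $F\ge4$,
\begin{equation*}
\eta^{J/4}\le p^{4\kappa}\le\e^{-2L}\le\frac{\eps}{4F}.
\end{equation*}
Adding the probability that some infected family has fewer than $j$ infected panel members, we conclude from~\eqref{eq:fp} and~\eqref{eq:fn} that $\mathsf{P}_e\le k_f\cdot\frac{\eps}{2k_f}+F\cdot\frac{\eps}{4F}<\eps$. Theorem~\ref{thm:ach} follows.

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:proof2}
We again use two propositions, one for each way in which an infected family can hide. In the first, none of its infected members is ever tested.

\begin{prop}\label{prop:cover}
For every $s\in[M]$, every adaptive scheme with at most $T$ tests satisfies
\begin{equation*}
\mathsf{P}_e\ge\left(1-(1-\beta(s-1))^{k_f}\right)\left(1-\frac{T\spar/s+1}{F-k_f+1}\right).
\end{equation*}
\end{prop}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

In the second, every test that the family makes positive is also made positive by another family. The proof reduces to classical GT and then adapts the disguised-item argument of Aldridge~\cite{aldridge} (see also~\cite{coja,bay}) to a bound on the average test size.

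\begin{prop}\label{prop:mask}
Let $F\ge8$. If a non-adaptive scheme with $1\le T\le F/4$ tests has $\mathsf{P}_e\le\eps$, then $y=T\phi(p)/k_f$ satisfies
\begin{equation*}
\e^{-192y}\le96\,\eps+\e^{-k_f}.
\end{equation*}
\end{prop}
\begin{proof}
See Appendix~\ref{app:mask}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}(i)}
Let $s=\lfloor\gamma(\se-1)\rfloor+1$. Since $\beta(\se-1)>\eps/k_f$, \eqref{eq:logconc} gives $\beta(s-1)\ge(\eps/k_f)^{\gamma}$. This also holds if $\se=1$, as $\beta(0)=1$. The first factor in Proposition~\ref{prop:cover} is therefore at least $1-\exp(-\eps^{\gamma})\ge\eps^{\gamma}/2$. If $\mathsf{P}_e\le\eps$, the second factor is at most $2\eps^{1-\gamma}$, so
\begin{align*}
T\spar/s&\ge F-k_f-2\eps^{1-\gamma}(F-k_f+1)\\
&\ge\left(1-4\eps^{1-\gamma}\right)(F-k_f).
\end{align*}
This is~\eqref{eq:conv1}. For $\gamma=1/2$ we have $s\ge\se/2$ and $1-4\sqrt\eps\ge0.6$. Since $F-k_f\ge F/2$, we obtain $\Tad\ge0.15\,\Tc$.

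\subsection{Proof of Theorem~\ref{thm:conv}(ii)}
Take a non-adaptive scheme with $T$ tests and $\mathsf{P}_e\le\eps$, and let $y=T\phi(p)/k_f$. We start with the entropy argument for small tests, as in~\cite{gandikota}. Each test is positive with probability at most $p$. Also, $h(x)\le x\log(1/x)+x\le3\phi(x)$ on $[0,1]$. Thus the outcomes have entropy at most $3T\phi(p)$. The randomness of the scheme is independent of $\bad$, so Fano's inequality gives
\begin{equation*}
3T\phi(p)\ge(1-\eps)\log\binom{F}{k_f}-h(\eps)\ge0.9\,k_f\log\frac F{k_f},
\end{equation*}
where we used $h(\eps)<0.06$ and $k_f\log(F/k_f)\ge2\log2$. Hence
\begin{equation}\label{eq:entropy}
y=\frac{T\phi(p)}{k_f}\ge0.3\log\frac{F}{k_f}\ge0.2 .
\end{equation}

If $T>F/4$, then~\eqref{eq:conv2} holds, so assume $T\le F/4$. We claim that $w\le192y+5$. This is clear if $w\le5$. Otherwise $F\ge2k_f>10$, and Proposition~\ref{prop:mask} gives $\e^{-192y}\le97\e^{-w}$. The claim follows since $\log97<5$. By~\eqref{eq:entropy}, we now have $w\le217y$ and $\log(F/k_f)\le4y$. Adding these inequalities proves~\eqref{eq:conv2}.

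\appendices

\section{Proof of Corollaries~\ref{cor:order} and~\ref{cor:exact}}\label{app:cor}
We first estimate $\se$. For $s\le M-k_m+1$ we can write $\beta(s)=\prod_{i=0}^{k_m-1}\left(1-\frac{s}{M-i}\right)$, so
\begin{equation*}
\left(1-\frac{s}{M-k_m+1}\right)^{k_m}\le\beta(s)\le\left(1-\frac sM\right)^{k_m}.
\end{equation*}
With $K=\log(k_f/\eps)$ and $z=1-\e^{-K/k_m}$, this yields
\begin{equation}\label{eq:twosided}
(M-k_m+1)z\le\se\le\lceil Mz\rceil .
\end{equation}
For $\eps=n^{-\lambda}$, both $K$ and $L$ are $\Theta(\log n)$. If also $q$ is bounded away from $1$, then~\eqref{eq:twosided} gives
\begin{equation}\label{eq:seorder}
q\se=\Theta(\min\{k_m,\log n\}).
\end{equation}

\noindent\textbf{Corollary~\ref{cor:order}:} The expression in~\eqref{eq:order} has order $\Tc+\Ts$, and~\eqref{eq:ach} gives the upper bound. By Theorem~\ref{thm:conv}, the lower bound follows once $\log(F/k_f)+w=\Omega(\log n)$. This is clear if $w=\lambda\log n$. If $w=k_f$, the sum is at least $\log F+k_f/2$, which is $\Omega(\log n)$ by the assumption on $M$. The last claim is~\eqref{eq:seorder}.

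\noindent\textbf{Corollary~\ref{cor:exact}:} Since $x\log(1+a/x)$ increases in $x$ for $a>0$,
\begin{equation*}
q\log(1+1/p)\le\log\left(1+\frac{F}{\spar k_f}\right)\le L .
\end{equation*}
Thus $\Ts\ge F/\spar$, and $\Ts=o(\Tc)$ forces $\se\to\infty$. Now~\eqref{eq:conv1} gives $\Tad\ge(\gamma-o(1))\Tc$ for every fixed $\gamma<1$, while~\eqref{eq:ach} gives $\Topt\le(1+o(1))\Tc$. This proves the first claim.

In cases (a) and (b), \eqref{eq:seorder} shows that
\begin{equation*}
\frac{\Ts}{\Tc}\le\frac{L}{q\se\log(1+1/p)}\to0,
\end{equation*}
so it remains to evaluate $\se$. In case (a), $\se=o(M)$ by~\eqref{eq:seorder}. For $s\le\se$,
\begin{equation*}
\left(1-\frac{k_m}{M-s}\right)^{s}\le\beta(s)\le(1-q)^s,
\end{equation*}
so $\log\beta(s)=(1+o(1))\,s\log(1-q)$. Taking $s=\se-1$ and $s=\se$ gives $\se\sim K/\log\frac1{1-q}$. In case (b), \eqref{eq:twosided} and $\se\to\infty$ give $\se\sim Mz$.

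\section{Proof of Proposition~\ref{prop:panel}}\label{app:panel}
If $k_m\le J$, take $s=M=j/q$. The panel contains all $j=k_m$ infected members, and $ms\le(2J/k_m)M=2J/q$.

Now let $k_m>J$, so that $j=J$ and $m=1$. Define
\begin{equation*}
u=\lceil1/q\rceil,\quad b_0=\lceil\se/u\rceil,\quad b=\left\lceil\big(\sqrt{b_0}+3\sqrt J\big)^2\right\rceil,
\end{equation*}
and take $s=\min\{M,bu\}$. Both $M$ and $bu$ are at least $J/q$. Since $ub_0\le\se+u$ and $u\le2/q$,
\begin{align*}
bu&\le ub_0+6\sqrt{(ub_0)(uJ)}+(9J+1)u\\
&\le\se+6\sqrt{\se uJ}+(15J+2)u\\
&\le\se+9\sqrt{\se J/q}+34J/q,
\end{align*}
which proves~\eqref{eq:panel}.

If $s=M$, the panel contains $k_m>J$ infected members. Otherwise, split it into $b$ blocks of size $u$. If it has fewer than $J$ infected members, then some $b-J+1$ blocks are entirely healthy. The probability of this event is at most
\begin{align*}
&\binom{b}{J-1}\,\beta\big((b-J+1)u\big)\\
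&\quad\stackrel{\rm(a)}{\le}\left(\frac{\e b}{J}\right)^{J}\frac{\eps}{k_f}\,\e^{-(b-J+1-b_0)}\\
&\quad\stackrel{\rm(b)}{\le}\frac{\eps}{k_f}\exp\left(-\big(\sqrt b-\sqrt J\big)^2+2J+b_0-1\right)\\
&\quad\stackrel{\rm(c)}{\le}\frac{\eps}{k_f}\,\e^{-2J-1}\le\frac{\eps}{2k_f}.
\end{align*}
Here (a) uses~\eqref{eq:decay} with $b_0u\ge\se$ and $qu\ge1$; (b) uses $1+\log x\le2\sqrt x$ at $x=b/J$; and (c) uses $\sqrt b-\sqrt J\ge\sqrt{b_0}+2\sqrt J$.

\section{Proof of Proposition~\ref{prop:spread}}\label{app:spread}
Mark $j$ infected members of the panel. Round by round, reveal their positions in the random order one at a time, for a total of $mj$ steps. Call a step a \emph{collision} if the member lands in a bundle that already holds a marked member in that round. Every other step makes the test of $f$ positive in a new layer. Hence $S_f<mj/2$ requires more than $mj/2$ collisions.

If $r=1$, there are no collisions. If $r\ge2$, then $q<\eta$, so $j\le qs\le s/2$. Given the past, the next position is uniform over at least $s-j\ge s/2$ free positions, of which at most $j(r-1)$ cause a collision. The conditional probability of a collision is thus at most
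\begin{equation*}
\frac{j(r-1)}{s/2}\le\frac{2\,qs\,(\eta/q)}{s}=2\eta .
\end{equation*}
A union bound over the sets of $\lceil mj/2\rceil$ steps gives $\PP[S_f<mj/2]\le2^{mj}(2\eta)^{mj/2}=(8\eta)^{mj/2}$.

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}
It suffices to prove the bound for each value of the internal randomness. The scheme is then a decision tree of depth at most $T$. On outcome sequences that cannot occur, we let it stop with an arbitrary output.

We generate the infection pattern while the scheme runs. Draw a uniformly random tuple $(f_1,\dots,f_{k_f})$ of distinct families. Independently of it, draw independent strings $Z_1,\dots,Z_{k_f}$, each uniform among the binary strings of length $M$ and weight $k_m$. The $a$th distinct member of $f_i$ to enter a test, with ties broken by index, is infected if and only if $Z_i(a)=1$. When the scheme stops, the untested members of $f_i$ receive the remaining entries in order of index. For a fixed tuple, this is a bijection from the strings to the sets $(\mathcal{B}_{f_i})_i$, because the strings can be read back by running the scheme on those sets. The pattern therefore has the law of Section~\ref{sec:model}.

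With probability $1-(1-\beta(s-1))^{k_f}$, some string begins with $s-1$ zeros. Condition on strings for which this happens, let $i$ be the first such index, and condition also on $(f_{i'})_{i'\ne i}$. Then $f_i$ is uniform over the $F-k_f+1$ remaining families.

Consider the reference run in which $f_i$ is left healthy and everything else is unchanged. It does not depend on $f_i$. In this run, at most $T\spar/s$ families have $s$ or more distinct members tested. If $f_i$ is not one of them, then by induction on the tests the true run meets no infected member of $f_i$ and coincides with the reference run. The output of the reference run is correct for at most one value of $f_i$. So the scheme succeeds for at most $T\spar/s+1$ values of $f_i$, which proves the proposition.

\section{Proof of Proposition~\ref{prop:mask}}\label{app:mask}
\subsection{Reduction to Classical GT}
Draw the sets $\mathcal{B}_f$ for all $f\in[F]$, independently of $\bad$, with the understanding that $\mathcal{B}_f$ is infected only if $f\in\bad$. Let $\xi$ consist of these sets and the randomness of the scheme. Given $\xi$, let $G_t$ be the set of families $f$ such that test $t$ meets $\mathcal{B}_f$, and let $g_t=|G_t|$. Test $t$ is positive if and only if $G_t\cap\bad\ne\varnothing$.

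We have $\mathbb{E}[g_t]\le q\spar$. By Markov's inequality, each of
\begin{equation}\label{eq:goodxi}
\sum_{t=1}^{T}g_t\le3Tq\spar,\qquad\PP\big[\widehat{\bad}\ne\bad\bigm|\xi\big]\le3\eps
\end{equation}
fails with probability at most $1/3$. Fix a value of $\xi$ for which both hold. The set $\bad$ is still uniform, and the decoder is now a fixed function of the outcomes.

\subsection{Pairs of Families That Are Easily Masked}
Let $\mu=k_f/(8F)$ and $x_t=\mu g_t/3$, and define
\begin{equation*}
c_f=\sum_{t:\,f\in G_t}\log(1+1/x_t).
\end{equation*}
By~\eqref{eq:goodxi}, the average of the $x_t$ is at most $\mu q\spar\le p$. Since $\phi$ is concave and increasing,
\begin{equation*}
\sum_{f=1}^Fc_f=\frac3\mu\sum_{t=1}^T\phi(x_t)\le\frac{3T\phi(p)}{\mu}=24Fy .
\end{equation*}
Hence at most $F/4$ families have $c_f>96y$. At most $2T\le F/2$ families lie in some $G_t$ with $g_t\le2$. At least $F/4$ families remain, and from them we form $\lfloor F/8\rfloor\ge F/16$ disjoint pairs.

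Fix one such pair $\{f,f'\}$. A set $\mathcal{S}\subseteq[F]\setminus\{f,f'\}$ \emph{masks} the pair if it meets every $G_t$ that contains $f$ or $f'$. First let $\mathcal{S}$ contain each family outside the pair independently with probability $\mu$. Each relevant $G_t$ has at least $g_t-2\ge g_t/3$ elements outside the pair, so $\mathcal{S}$ meets it with probability at least $1-\e^{-x_t}\ge(1+1/x_t)^{-1}$. Harris' inequality~\cite{harris} states that, under a product measure, an intersection of increasing events has probability at least the product of their probabilities. Therefore $\mathcal{S}$ masks the pair with probability at least $\e^{-c_f-c_{f'}}\ge\e^{-192y}$.

Next, $\PP[|\mathcal{S}|\ge k_f]\le\binom{F}{k_f}\mu^{k_f}\le(\e/8)^{k_f}\le\e^{-k_f}$. If $|\mathcal{S}|<k_f$, adding uniformly random elements turns $\mathcal{S}$ into a uniform $(k_f-1)$-subset of $[F]\setminus\{f,f'\}$, and masking is preserved. Thus the fraction of these subsets that mask the pair is at least
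\begin{equation*}
\pi=\max\left\{0,\ \e^{-192y}-\e^{-k_f}\right\}.
\end{equation*}

\subsection{Counting the Errors}
If a $(k_f-1)$-set $\mathcal{S}$ masks $\{f,f'\}$, then $\mathcal{S}\cup\{f\}$ and $\mathcal{S}\cup\{f'\}$ give the same outcomes. So $\mathcal{S}\cup\{v\}$ is decoded wrongly for some $v\in\{f,f'\}$. The set $\mathcal{S}\cup\{v\}$ together with its element $v$ determines both $\mathcal{S}$ and the pair, because the pairs are disjoint. Each wrongly decoded set is therefore obtained at most $k_f$ times. By~\eqref{eq:goodxi},
\begin{equation*}
3\eps\ge\frac{F}{16}\cdot\frac{\pi\binom{F-2}{k_f-1}}{k_f\binom{F}{k_f}}=\frac{\pi}{16}\cdot\frac{F-k_f}{F-1}\ge\frac{\pi}{32}.
\end{equation*}
Hence $\pi\le96\eps$, which is Proposition~\ref{prop:mask}.

\end{document}
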